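# A Short Proof of a Corrected Option-Dependent Regret Bound in Finite-Horizon Semi-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Options let a reinforcement learning agent cover a long episode with few decisions. Drappo, Metelli and Restelli (2023) quantify the benefit by the regret bound $\tilde O\big(\sqrt{SOKd^2}\,(\overline T+\sqrt S H)\big)$ for their algorithm FH-SMDP-UCRL, where $d$ is the expected number of decisions per episode. We show that this statement is false as written: on a four-state family of problems with three decisions per episode, every algorithm exceeds it by a factor $\sqrt H$, up to logarithms. We then give a short proof that the same formula holds for the same algorithm, for every $K$ and arbitrary random durations, once $d$ is replaced by the number $L$ of stages at which a decision can occur. In the leading term it suffices to replace $d^2$ by $dL$. The original bound follows whenever $L$ is comparable to $d$, in particular for options of a common fixed length. The proof telescopes one potential function and uses one martingale.

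## 1 Introduction

Hierarchical Reinforcement Learning replaces primitive actions by behaviours that last several steps, such as the *options* of Sutton et al. (1999). An episode of length $H$ then contains only $d\le H$ decisions, and one expects learning to become easier.

The main theorem of Drappo et al. (2023, Theorem 6.1) gives this expectation a precise form. Consider a non-stationary problem with $S$ states, $O$ options and primitive rewards in $[0,1]$. The theorem asserts that, with probability $1-\delta$, FH-SMDP-UCRL satisfies

$$
\mathrm{Regret}(K)\le \tilde O\Big(\sqrt{SOKd^2}\,\big(\overline T+\sqrt S H\big)\Big), \tag{1}
$$

where $\overline T$ is the largest root-mean-square duration of an option. Our aim is a simple proof of this result. Since (1) turns out to be false in its stated generality, what we prove is a corrected version.

**Contributions** (i) We give a short, complete proof of (1) with $d$ replaced by the number $L$ of possible decision stages, and of a sharper bound that keeps the dependence on $d$. (ii) We recover (1) itself when $L$ is comparable to $d$. (iii) We prove that no algorithm satisfies (1) in general, and that the factor $\sqrt L$ in our leading term is necessary.

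**Outline** Section 2 fixes the setting and Section 3 explains the idea. Section 4 recalls the algorithm. The results are stated in Section 5 and proved in Section 6. Section 7 discusses earlier work.

## 2 Preliminaries

**Finite-Horizon SMDPs** Start from an MDP with stages $1,\dots,H$, stage-dependent dynamics and rewards in $[0,1]$, together with a fixed set of options. The options are admissible: wherever one stops before the episode ends, another can start. Every episode begins at $x_1=(s_1,1)$, and execution stops at stage $H+1$.

We write $x=(s,h)$ for a state–stage pair and $z=(s,o,h)$ for the decision to start option $o$ there. This decision returns a cumulative reward in $[0,H]$ with mean $r(z)$. It also returns the next pair, whose law $p_z$ lives on

$$\mathcal Y_h=\mathcal S\times\{h+1,\dots,H+1\}.$$

The elapsed time is $\tau(z)$, and $\overline T=\max_z\sqrt{\mathbb E[\tau(z)^2]}$.

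**Regret** A policy $\mu$ selects an option at each pair, and $V^\mu$ is its expected remaining reward. Writing $qf=\sum_y q(y)f(y)$, the optimal values satisfy

$$
Q^*(z)=r(z)+p_zV^*,\qquad V^*(s,h)=\max_o Q^*(s,o,h),\qquad V^*(s,H+1)=0 .
$$

Maxima range over the available options, and an empty maximum is $0$. If $\mu_k$ is played in episode $k$, then

$$
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*(x_1)-V^{\mu_k}(x_1)\big).
$$

**Decisions and decision stages** Let $w_k(z)$ be the probability, given the earlier episodes, that $z$ is played in episode $k$. Stages increase strictly, so each $z$ is played at most once per episode. The expected number of decisions per episode, averaged over the policies played, is

$$
d=\frac1K\sum_{k=1}^K\sum_z w_k(z).
$$

The durations in an episode add up to $H$. Hence $d=H/\bar\tau$ exactly, where $\bar\tau$ is the average of $\mathbb E[\tau(z)]$ with weights $\sum_k w_k(z)$.

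Let $L$ be the number of stages at which some policy takes a decision with positive probability. Then $d\le L\le H$. At most $SOL$ triples can ever be played. For each of them, $p_z$ is supported on at most $SL$ pairs, because the next stage is a later decision stage or $H+1$.

### 2.1 Notation

Fix $\delta\in(0,1)$ and put $\ell=\ln(8S^2OH^2K/\delta)$. The symbol $\tilde O$ hides constants and powers of $\ell$. Hats mark empirical quantities, tildes mark optimistic ones, and $\mathrm{KL}$ is the Kullback–Leibler divergence.

## 3 Motivation and Intuition

Random durations affect the usual analysis of optimism in two ways.

First, they increase the number of things to learn. An episode may contain three decisions whose timing ranges over a constant fraction of the horizon. In a non-stationary model, each possible stage poses a separate problem. The counting argument of Drappo et al. (2023, Lemma 7.2) charges for $SOd$ triples, whereas there can be $SOL$. This is where (1) fails.

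Second, an option has up to $SL$ outcomes, while the algorithm uses an $L_1$ confidence ball sized for $S$ outcomes. We therefore cannot assume that the ball contains the true transition law.

The second difficulty can be resolved without enlarging the ball. For optimism, it is enough that the ball contains a law that is at least as good for $V^*$. For the regret, we use the potential

$$
\Phi=V^*+H\big(e^{(\tilde V-V^*)/H}-1\big)
$$

in place of the optimistic value $\tilde V$. With the exponential, one application of Jensen's inequality replaces the empirical law by the true one. The price is a KL divergence, which decays like $1/n$ after $n$ samples.

## 4 Algorithm

Let $n_k(z)$ count the plays of $z$ before episode $k$. The count may include the algorithm's initial warm-up episode, and in either case $n_k(z)\le K$. Let $\hat r$, $\hat\sigma^2$ and $\hat p$ be the sample mean of the rewards, their unbiased sample variance, and the empirical law of the next pair. For $n=n_k(z)\ge2$, set

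$$
\beta^r=\sqrt{\frac{2\hat\sigma^2\ell}{n}}+\frac{7H\ell}{3(n-1)},\qquad
\beta^p=\sqrt{\frac{2S\ell}{n}} .
$$

Drappo et al. specify these radii up to proportionality. We have fixed the constants and the logarithm, and included the range $H$ of an option's reward in the last term of $\beta^r$.

Let $B^r_k(z)=[\hat r-\beta^r,\hat r+\beta^r]$, and let $B^p_k(z)$ be the set of laws $q$ on $\mathcal Y_h$ with $\|q-\hat p\|_1\le\beta^p$. For $n\le1$, take $[0,H]$ and all laws on $\mathcal Y_h$ instead.

In episode $k$, FH-SMDP-UCRL sets $\tilde V_k(\cdot,H+1)=0$ and computes backwards

$$
\tilde Q_k(z)=\max B^r_k(z)+\max_{q\in B^p_k(z)}q\tilde V_k,\qquad
\tilde V_k(s,h)=\min\Big\{H-h+1,\ \max_o\tilde Q_k(s,o,h)\Big\}.
$$

It then plays a policy $\mu_k$ that is greedy for $\tilde Q_k$. It needs to know neither $d$ nor $L$.

## 5 Main Results

**Theorem 5.1.** *In every non-stationary finite-horizon SMDP as in Section 2, and for every $K\ge1$, with probability at least $1-\delta$ FH-SMDP-UCRL satisfies both*

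$$
\mathrm{Regret}(K)\le 28\,\ell\,HS\sqrt{OK\,dL}+185\,\ell^2HS^2OL^2 \tag{2}
$$

*and*

$$
\mathrm{Regret}(K)\le 42\,\ell\,HSL\sqrt{OK}\le 42\,\ell\,\sqrt{SOKL^2}\,\big(\overline T+\sqrt S H\big). \tag{3}
$$

Inequality (3) is (1) with $L$ in place of $d$. The term $\overline T$ affects only the constant, since $\overline T\le H$. The next result shows that a correction is unavoidable.

**Theorem 5.2.** *Let $H$ be a multiple of $4$, and let $J,K$ be integers with $1\le J\le H/4$ and $K\ge J$. For every learning algorithm there is an MDP with admissible options such that:*

- *$S=4$, $O=2$ and $L=J+2$;*
- *every episode has exactly three decisions, each lasting between $H/4$ and $H/2$ steps;*
- *with probability at least $1/7$, $\ \mathrm{Regret}(K)\ge H\sqrt{JK}/128$.*

*This holds even if the rewards of the options are known.*

For $J=H/4$ the lower bound is $H^{3/2}\sqrt K/256$, whereas (1) with $\delta=1/10$ promises $\tilde O(H\sqrt K)$. Taking $K=H^j$ for a fixed integer $j\ge1$ and letting $H\to\infty$ refutes (1). Since $j$ can be large, adding a term that is polynomial in $H$ and independent of $K$ does not repair it. Nor does another way of averaging the durations, because they are all of order $H$.

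On these instances, the leading term of (2) has the optimal dependence on $H$, $L$ and $K$, up to logarithms.

### 5.1 Fixed option length

**Corollary 5.3.** *Bound (1) holds whenever $L\le Cd$, with $C$ constant or polylogarithmic. In particular, if all options have the same fixed duration $\bar\tau$, then with probability at least $1-\delta$,*

$$
\mathrm{Regret}(K)\le\tilde O\Big(\frac H{\bar\tau}\sqrt{SOK}\,\big(\bar\tau+\sqrt S H\big)\Big).
$$

*Proof.* Apply (3). With a fixed duration, decisions occur at stages $1,1+\bar\tau,1+2\bar\tau,\dots$, so $L=d=\lceil H/\bar\tau\rceil$. ∎

### 5.2 Comparison with FH-MDPs

With $A$ primitive actions, $L=d=H$ and (3) gives the familiar rate $\tilde O(H^2S\sqrt{AK})$. With arbitrary options, $L\le H$ and $d=H/\bar\tau$, so the leading term of (2) is $\tilde O(H^2S\sqrt{OK/\bar\tau})$. Temporal abstraction therefore always saves a factor $\sqrt{\bar\tau}$ in this term. It saves the full factor $\bar\tau$ when decisions are confined to about $H/\bar\tau$ stages.

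## 6 Proofs

### 6.1 Proof of Theorem 5.1

Apart from textbook inequalities, we use only the bound that defines $\beta^r$ (Maurer and Pontil, 2009, Theorem 4): *for $n\ge2$ i.i.d. variables in $[0,H]$ with mean $r$, each of $r-\hat r$ and $\hat r-r$ exceeds $\beta^r$ with probability at most $2e^{-\ell}$.* We drop $k$ and $z$ from the notation when they are fixed.

**Lemma 6.1 (Concentration).** *With probability at least $1-\delta$, for all $k\le K$ and all $z$ with $n=n_k(z)\ge2$,*

$$
|\hat r-r|\le\beta^r,\qquad
\sup_u\big|\hat p(V^*>u)-p(V^*>u)\big|\le\frac{\beta^p}2,\qquad
\mathrm{KL}(\hat p\|p)\le\frac{2SL\ell}{n}, \tag{4}
$$

*and moreover*

$$
W:=\sum_{k=1}^K\sum_z\frac{w_k(z)}{n_k(z)+1}\le4SOL\ell . \tag{5}
$$

*Proof.* Fix a playable $z$. By the Markov property, we may draw its successive outcomes in advance as an i.i.d. sequence. Consider the first $n$ of them, for a fixed $2\le n\le K$.

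The first inequality in (4) fails with probability at most $4e^{-\ell}$. The second concerns at most $SH$ fixed non-empty sets, so by Hoeffding's inequality it fails with probability at most $2SHe^{-\ell}$. For the third, $\hat p$ has at most $(n+1)^{SL}\le e^{SL\ell}$ possible values $q$. Each has probability

$$\mathbb P_p(\hat p=q)=e^{-n\mathrm{KL}(q\|p)}\,\mathbb P_q(\hat p=q)\le e^{-n\mathrm{KL}(q\|p)}.$$

So the third inequality fails with probability at most $e^{-SL\ell}\le e^{-\ell}$.

For (5), let $X_k=\mathbf 1\{z\text{ is played in episode }k\}/(n_k(z)+1)$. Its conditional mean is $m_k=w_k(z)/(n_k(z)+1)$, and $\sum_kX_k\le1+\ln K\le\ell$. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E[e^{-X_k}\mid\text{past}]\le e^{-m_k/2}$. Therefore $\mathbb E\exp\sum_k(m_k/2-X_k)\le1$. By Markov's inequality, $\sum_km_k\le4\ell$ except with probability $e^{-\ell}$. Summing over the playable triples gives (5).

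A union bound over $z$ and $n$ gives total failure probability at most $SOHK(6+2SH)e^{-\ell}\le\delta$. ∎

From now on we work on this event.

**Lemma 6.2 (Optimism).** *For every $k$, $\ 0\le V^*\le\tilde V_k\le H$.*

*Proof.* We claim that each $B^p_k(z)$ contains a law $q$ with $qV^*\ge pV^*$. For $n\le1$, take $q=p$. Otherwise, remove mass $\min\{1,\beta^p/2\}$ from $\hat p$, starting from the lowest values of $V^*$, and place it on a maximiser of $V^*$ in $\mathcal Y_h$. The resulting $q$ lies in the ball. For $u<\max_{\mathcal Y_h}V^*$, (4) gives

$$
q(V^*>u)=\min\{1,\ \hat p(V^*>u)+\beta^p/2\}\ge p(V^*>u).
$$

Integrating over $u\ge 0$ proves the claim.

Now use backward induction. If $\tilde V_k\ge V^*$ after stage $h$, then $\tilde Q_k(z)\ge r+qV^*\ge Q^*(z)$ at stage $h$. Since $V^*(s,h)\le H-h+1$, it follows that $\tilde V_k(s,h)\ge V^*(s,h)$. ∎

The main step shows that the potential nearly satisfies the true Bellman inequality of $\mu_k$. Fix $k$ and define

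$$
U=e^{(\tilde V_k-V^*)/H}\ge1,\qquad \Phi=V^*+H(U-1),\qquad
c(n)=5\sqrt{\frac{S\ell}{n+1}}+\frac{17SL\ell}{n+1}.
$$

**Lemma 6.3 (One decision).** *For $x=(s,h)$ and $z=(s,\mu_k(s,h),h)$,*

$$
\Phi(x)\le r(z)+p_z\Phi+eH\,c(n_k(z)).
$$

*Proof.* Write $n=n_k(z)$, $c=c(n)$ and $a=(\tilde V_k(x)-Q^*(z))/H\le1$. We first show that

$$
a\le c+\ln(pU). \tag{6}
$$

For $n\le1$ this holds because $c\ge1$ and $U\ge1$. For $n\ge2$,

$$
\begin{aligned}
a&\overset{(a)}{\le}\frac{2\beta^r}{H}+\frac{\beta^p}{2}+\frac{\hat p\tilde V_k-pV^*}{H}
\overset{(b)}{\le}\frac{2\beta^r}{H}+\beta^p+\hat p\ln U\\
&\overset{(c)}{\le}\frac{2\beta^r}{H}+\beta^p+\mathrm{KL}(\hat p\|p)+\ln(pU)
\overset{(d)}{\le}c+\ln(pU).
\end{aligned}
$$

(a) We have $\tilde V_k(x)\le\tilde Q_k(z)$ and $\max B^r_k(z)\le r+2\beta^r$. Also $(q-\hat p)\tilde V_k\le H\beta^p/2$ throughout the ball, since $0\le\tilde V_k\le H$.

(b) Integrating the middle inequality of (4) over $u\in[0,H]$ gives $(\hat p-p)V^*\le H\beta^p/2$.

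(c) By Jensen's inequality, $\hat p\ln U-\mathrm{KL}(\hat p\|p)=\sum_{y:\hat p(y)>0}\hat p(y)\ln\frac{p(y)U(y)}{\hat p(y)}\le\ln(pU)$. This holds for every positive $U$, so it does not matter that $U$ depends on the data.

(d) Use (4), $\hat\sigma^2\le H^2/2$, $\frac1n\le\frac{3}{2(n+1)}$ and $\frac1{n-1}\le\frac3{n+1}$.

Now put $g=(V^*(x)-Q^*(z))/H\ge0$. By (6), $e^{a-c}\le pU$, and hence

$$
U(x)+g\le U(x)e^{g}=e^a\le pU+e^a(1-e^{-c})\le pU+ec .
$$

Multiply by $H$ and substitute $Hg=V^*(x)-r-pV^*$. ∎

*Proof of Theorem 5.1.* The potential satisfies $\Phi\ge V^*$ and vanishes at stage $H+1$. Keeping $\Phi$ and $\mu_k$ fixed, unroll Lemma 6.3 under the true transitions:

$$
V^*(x_1)\le\Phi(x_1)\le V^{\mu_k}(x_1)+eH\sum_zw_k(z)\,c(n_k(z)).
$$

Sum over $k$. By Cauchy–Schwarz, the identity $\sum_{k,z}w_k(z)=Kd$, and (5),

$$
\begin{aligned}
\mathrm{Regret}(K)&\le eH\Big(5\sqrt{S\ell\cdot Kd\cdot W}+17SL\ell\,W\Big)\\
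&\le eH\Big(10\,\ell S\sqrt{OKdL}+68\,\ell^2S^2OL^2\Big).
\end{aligned}
$$

This gives (2). Call the two terms of (2) $R_1$ and $R_2$. The regret is also at most $HK$, so

$$
\mathrm{Regret}(K)\le R_1+\min\{HK,R_2\}\le R_1+\sqrt{HKR_2}\le(28+14)\,\ell HSL\sqrt{OK},
$$

where the last step uses $d\le L$. This is (3). ∎

### 6.2 Proof of Theorem 5.2

**The instances** Let $H=4m$, $I=\{m+1,\dots,m+J\}$ and $\varepsilon=\frac18\sqrt{J/K}$. For each $\theta\in\{0,1\}^I$, define an MDP with states *wait*, *fork*, *good*, *bad* and actions $0,1$.

- The agent starts in *wait*. At a stage $h\in\{m,\dots,m+J-1\}$ it moves from *wait* to *fork* with probability $1/(m+J-h)$, whatever the action. Otherwise it stays in *wait*. It thus reaches *fork* at a uniformly distributed stage of $I$.
- From *fork* at stage $h\in I$, action $\theta_h$ leads to *good* with probability $\frac12+\varepsilon$, and the other action does so with probability $\frac12-\varepsilon$. In all other cases *fork* leads to *bad*.
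- The states *good* and *bad* are absorbing. The reward is $1$ in *good* at stages $h>3m$, and $0$ otherwise.

Option $o\in\{0,1\}$ can start anywhere and repeats action $o$. It stops on arrival at *fork*, at stage $3m+1$, or at the end of the episode. Decisions therefore occur at stage $1$, at one stage of $I$, and at stage $3m+1$. Each lasts between $m$ and $2m$ steps, and the option rewards do not depend on $\theta$.

Let $F$ be the fraction of pairs $(k,h)\in\{1,\dots,K\}\times I$ with $\mu_k(\textit{fork},h)\ne\theta_h$. A wrong choice at *fork* costs $2\varepsilon m$, so

$$
\mathrm{Regret}(K)=2\varepsilon mK\,F .
$$

**The lower bound** Suppose $\theta$ and $\theta'$ differ only at $h$. Their MDPs differ only at $(\textit{fork},h)$, which each episode visits with probability $1/J$. For either action, the divergence between the two transition laws there is

$$
2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{8\varepsilon^2}{1-2\varepsilon}\le16\varepsilon^2 .
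$$

At most $K$ episodes precede the choice of $\mu_k$. By the chain rule, the two laws of that history have divergence at most $16\varepsilon^2K/J=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Hence, also for randomised algorithms,

$$
\mathbb P_\theta\big(\mu_k(\textit{fork},h)\ne\theta_h\big)+\mathbb P_{\theta'}\big(\mu_k(\textit{fork},h)\ne\theta'_h\big)\ge\tfrac12 .
$$

Averaging over $\theta$, $k$ and $h$ shows that $\mathbb E_\theta F\ge1/4$ for some $\theta$. Since $F\le1$, this forces $\mathbb P_\theta(F\ge1/8)\ge1/7$. On that event, the regret is at least $\varepsilon mK/4=H\sqrt{JK}/128$. ∎

## 7 Related Works

The setting and the algorithm are due to Drappo et al. (2023), who build on UCRL2 (Jaksch et al., 2010) and its version for options (Fruit and Lazaric, 2017). Their analysis combines a performance difference lemma, a split into frequently and rarely visited triples, and counting lemmas adapted from the flat setting. The proof above imports none of these lemmas and needs no such split.

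Drappo et al. (2024, Theorem 3.1) later state the bound $\tilde O(H\sqrt{SOKd}+H^3S^2Od+H\sqrt{Kd})$ for a variant of UCBVI with known rewards. Theorem 5.2, with $J=H/4$ and $K=H^7$, shows that this statement also needs a correction when durations are random.

The ingredients of our upper bound have precedents. The mass-shifting law is the inner maximiser of Jaksch et al. (2010), and Keramati et al. (2020) obtain optimism by shifting an empirical distribution function. Separating $V^*$ from $\tilde V-V^*$ follows Azar et al. (2017). Later analyses control the second part through its accumulated variance and reach sharper rates for other algorithms in flat MDPs (Zhang et al., 2021; Lee and Oh, 2025; Zamir et al., 2026). The exponential potential takes the place of that variance calculation.

Step (c) of Lemma 6.3 is the Donsker–Varadhan inequality. Talebi and Maillard (2018) and Ménard et al. (2021) use related KL transportation inequalities in reinforcement learning. The KL estimate in Lemma 6.1 is the method of types (Cover and Thomas, 2006, Chapter 11). The comparison of expected and observed visits is standard; see Dann et al. (2017).

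Our hard instances adapt the four-state waiting construction of Domingues et al. (2021), and the analysis is Assouad's method. In their construction the agent chooses when to stop waiting. Here the waiting time is random and falls inside a single option, which keeps $d$ constant while $L$ grows.

## 8 Conclusions

In a non-stationary SMDP, regret depends both on how many decisions are taken and on how many stages can host them. Bound (1) treats these two numbers as equal, and it fails when they are far apart. Once they are distinguished, FH-SMDP-UCRL has a short analysis that covers arbitrary random durations and recovers (1) when the two are comparable. We have not determined whether the additive term in (2) can be removed, and we do not claim that the dependence on $S$ or $d$ is optimal.

## References

- M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
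- T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- C. Dann, T. Lattimore and E. Brunskill. Unifying PAC and regret: uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.
- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*, 2021. arXiv:2010.03531.
- G. Drappo, A. M. Metelli and M. Restelli. An option-dependent analysis of regret minimization algorithms in finite-horizon semi-Markov decision processes. arXiv:2305.06936, 2023. Journal version in *TMLR*, 2023. Statements and numbering here refer to the arXiv version.
- G. Drappo, A. M. Metelli and M. Restelli. A provably efficient option-based algorithm for both high-level and low-level learning. *RLC*, 2024. arXiv:2406.15124.
- R. Fruit and A. Lazaric. Exploration–exploitation in MDPs with options. *AISTATS*, 2017.
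- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.
- R. Keramati, C. Dann, A. Tamkin and E. Brunskill. Being optimistic to be conservative: quickly learning a CVaR policy. *AAAI*, 2020.
- H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025. arXiv:2503.00810.
- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent and M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.
- R. S. Sutton, D. Precup and S. Singh. Between MDPs and semi-MDPs: a framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112, 1999.
- M. S. Talebi and O.-A. Maillard. Variance-aware regret bounds for undiscounted reinforcement learning in MDPs. *ALT*, 2018.
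- G. Zamir, V. Boone, M. Zurek and Y. Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
- Z. Zhang, X. Ji and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
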